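# On Softmax Features and Common Information Beyond Weak Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Makur, Wornell, and Zheng showed that for weakly dependent variables, a restricted form of Wyner's common information equals the nuclear norm of the canonical dependence matrix, whose singular functions are also the best features for softmax regression. We ask what remains of this relation when both the weak dependence and the restriction are removed. The nuclear norm then places no bound on common information, but the losses of softmax regression do. For every joint distribution, on finite alphabets of any size, we bound Wyner's common information by the series $\sum_j\sqrt{2^j\gamma_j}$, up to a constant and a slowly growing factor in the size of the logits. Here $\gamma_j$ is the excess cross-entropy achieved with fewer than $2^j$ features. Under weak dependence the series is equivalent to the nuclear norm. For bounded logit increments, its convergence is necessary and sufficient for a loss curve to force bounded common information. For a single model we obtain an inequality with the best constant. We also find the exact slope of common information at independence, and show that it is in general strictly smaller than the nuclear norm.

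## I. Introduction

Two descriptions of the dependence between high-dimensional variables $X$ and $Y$ are in wide use. In the discriminative one, we learn features $f(X)$ and $g(Y)$ whose inner product serves as a logit. In the generative one, we seek a latent variable $W$ given which $X$ and $Y$ are independent. The first is judged by its cross-entropy. The second is judged by how much information $W$ must carry, and the least such amount is Wyner's common information $C$ [2].

Huang, Makur, Wornell, and Zheng [1] connected the two descriptions. For weakly dependent variables, one singular value decomposition (SVD) supplies both the best softmax features and a latent variable whose cost is the sum of the singular values. Their analysis fixes the alphabets and lets the dependence vanish, whereas the applications that motivate it have very large alphabets and substantial dependence. In that regime common information is known for few sources [3], [4], and is NP-hard to compute [5].

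In this paper we show that a connection persists for every joint distribution. Our main result is the inequality

$$C\le 8\sum_{j\ge0}\sqrt{2^j\,\gamma_j\,\log(eB_j)}.\tag{1}$$

Here $\gamma_j$ is the excess cross-entropy of any softmax model with fewer than $2^j$ features, and $B_j$ bounds the drop in log-probability from that model to the next. The data need not follow any of the models, the latent variable makes $X$ and $Y$ exactly independent, and the alphabet sizes do not appear.

The paper is organized as follows.

*Section II:* We fix notation, recall the local theory, and show that the nuclear norm does not bound common information in general.

*Section III:* We develop our main tool. It repeatedly observes, in Gaussian noise, the sum of a pair of canonical features of the current posterior.

*Section IV:* We show that any $k$ features with total covariance $J$ yield a latent variable of cost at most $\sqrt{kJ}$, which leaves no more dependence than the excess cross-entropy of those features. The constant is sharp.

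*Section V:* We prove (1), relate it to the nuclear norm, and characterize the loss curves that force bounded common information.

*Section VI:* We return to weak dependence and find the first-order behavior of unrestricted common information, for which [1] gives an upper bound.

Section VII lists what our results leave open.

## II. Common Information, Modes, and Softmax Models

Throughout, $\mathcal X$ and $\mathcal Y$ are finite and logarithms are natural. For a distribution $S$ on $\mathcal X\times\mathcal Y$, we write $S_XS_Y$ for the product of its marginals, $H(S)$ for its entropy, and $I(S)$ for its mutual information. We put $t_+=\max\{t,0\}$.

### A. Common Information

A *decomposition* of $P$ is a finite mixture $P=\sum_w p_wS_w$. With $W$ denoting the index, its *cost* and *residual* are, respectively,

$$I(W;X,Y)=H(P)-\sum_w p_wH(S_w),\qquad I(X;Y|W)=\sum_w p_wI(S_w).$$

If each component is decomposed further, the cost increases by the average cost of the further decompositions.

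**Definition 1 (Common Information [2], [6]).** For $\gamma\ge0$, the relaxed common information $C(P;\gamma)$ is the least cost of a decomposition of $P$ with residual at most $\gamma$. Wyner's common information is $C(P)=C(P;0)$.

By Carathéodory's theorem, $|\mathcal X||\mathcal Y|+2$ components suffice. Compactness then gives the following.

**Fact 2.** The function $C(P;\gamma)$ is jointly lower semicontinuous in $(P,\gamma)$.

### B. The Modal Decomposition

Every $P$ with positive marginals has an expansion

$$P(x,y)=P_X(x)P_Y(y)\Bigl[1+\sum_{i\ge1}\sigma_if_i^*(x)g_i^*(y)\Bigr].\tag{2}$$

The $f_i^*$ and the $g_i^*$ are zero-mean orthonormal families, and $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values of the canonical dependence matrix $\tilde{\mathbf B}$. It is shown in [1, Sec. V-F] that if $\|\tilde{\mathbf B}\|_*=\sum_i\sigma_i\le\epsilon$, then

$$C(P)\le\|\tilde{\mathbf B}\|_*+o(\epsilon).\tag{3}$$

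Equality holds in (3) if the components are required to approach $P_XP_Y$ as $\epsilon\to0$.

Nonasymptotic results have needed special structure. Gaussian vectors with canonical correlations $\rho_i$ have common information $\sum_i\operatorname{artanh}\rho_i$ [7]. For log-concave densities on the plane, common information exceeds mutual information by at most a constant [8]. The direct extension of (3) to all distributions fails, as we verify in Appendix A.

**Proposition 3.** There is a sequence of distributions along which $\|\tilde{\mathbf B}\|_*$ stays bounded and $C(P)\to\infty$.

### C. Softmax Models

A *rectangle* is a product of subsets of $\mathcal X$ and $\mathcal Y$.

**Definition 4 (Dimension).** A positive function $A$ on a rectangle has dimension at most $k$ if

$$\log A(x,y)=a(x)+b(y)+f(x)^{\mathrm T}g(y)\tag{4}$$

for some real-valued $a,b$ and some $\mathbb R^k$-valued features $f,g$. A *softmax model* of dimension at most $k$ is a positive distribution $Q$ on $\mathcal X\times\mathcal Y$ of this form.

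Dimension is subadditive under products and quotients. The models of dimension zero are the positive product distributions.

If $Q_{Y|X}$ is the output of a softmax layer with $k$ inputs, then $Q=P_XQ_{Y|X}$ has dimension at most $k$. In this case $D(P\|Q)$ is the amount by which the cross-entropy exceeds $H(Y|X)$, so we call it the *loss* of $Q$. Under weak dependence the least loss is $\frac12\sum_{i>k}\sigma_i^2+o(\epsilon^2)$ [1, Sec. VIII]. The losses thus determine the singular values locally, and it is the losses that we use in general.

## III. Localization Along Canonical Features

Suppose first that $P$ itself has the form (4). Observing $f(X)+g(Y)$ in standard Gaussian noise cancels the term $f^{\mathrm T}g$ in the posterior, so

$$C(P)\le\tfrac12\log\det\bigl(\mathbf I+\operatorname{cov}(f(X)+g(Y))\bigr).\tag{5}$$

This is the Hubbard–Stratonovich transform; see, e.g., [10], [11]. The bound requires an exact model, and it depends on the variances of the features, which can be large even when there is little dependence.

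We instead make small observations and choose each one from the current posterior. This is a form of Eldan's stochastic localization [12], viewed as a Gaussian channel as in [13]. Eldan [14] used localization to reduce covariances at small entropy cost, and Austin [15] gave related approximate decompositions of Gibbs measures. The statistic we observe is the sum of a canonical pair, as in the local solution of [1]. What we add are a rule for selecting the pair, a potential that pays for the observations, and a stopping rule that is valid when the model is wrong.

Fix a positive function $r$ on $\mathcal X\times\mathcal Y$ and an integer $k\ge1$. In applications, $r=P/Q$. Let $\mathcal F(r,k)$ be the set of distributions $S$ whose support is a rectangle on which $S/r$ has dimension at most $k$. For such $S$, with $f,g$ the features of $S/r$, define

$$J_r(S)=\sum_{(x,y)\in\operatorname{supp}S}(S-S_XS_Y)\log\frac Sr=\sum_{i=1}^k\operatorname{cov}_S\bigl(f_i(X),g_i(Y)\bigr).\tag{6}$$

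We stop observing once $J_r\le0$. The following lemma justifies this rule.

**Lemma 5.** Let $P$ and $Q$ be positive distributions, and let $r=P/Q$. If every component $S$ of a decomposition of $P$ lies in $\mathcal F(r,k)$ and has $J_r(S)\le0$, then the residual is at most $D(P\|Q)$.

*Proof.* Put $U=S_XS_Y$. Since $\mathbb E_S[\log U]=\mathbb E_U[\log U]$ and $\log t\ge1-1/t$,

$$0\ge J_r(S)=I(S)-\mathbb E_S[\log r]+\mathbb E_U\Bigl[\log\frac{Ur}S\Bigr]\ge I(S)-\mathbb E_S\Bigl[\log r+\frac1r-1\Bigr].$$

Averaged over the components, the last expectation equals $D(P\|Q)$. ∎

While $J_r>0$, some canonical pair accounts for at least a fraction $1/k$ of it. The next lemma describes the effect of observing that pair. Its proof is in Appendix B-A.

**Lemma 6.** Let $S\in\mathcal F(r,k)$ have $J=J_r(S)>0$, and let $(X,Y)\sim S$. Then there are $z\in(0,1/2]$ and a family of observations $W$ of $(X,Y)$, indexed by $c>0$, with the following properties. Each posterior $S_W$ lies in $\mathcal F(r,k)$ and has the same support as $S$. Moreover, as $c\to0$,

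$$I(W;X,Y)\le c,\tag{7a}$$

$$\mathbb E[I(S_W)]\le I(S)-zc+o(c),\tag{7b}$$

$$\mathbb E[J_r(S_W)_+]\le J-\Bigl(z+\frac J{kz}\Bigr)c+o(c).\tag{7c}$$

We have no control over $z$. However, a large $z$ reduces mutual information quickly, and a small $z$ reduces $J_r$ quickly. The following proposition, proved in Appendix B-B, turns this tradeoff into a global bound.

**Proposition 7.** Let $\theta\ge0$. Let $\psi\colon[0,\infty)\to[0,\infty)$ be continuous, concave, increasing, unbounded, and differentiable on $(0,\infty)$. Suppose that

$$\theta z+\psi'(J)\Bigl(z+\frac J{kz}\Bigr)\ge1\qquad\text{for all }J>0,\ 0<z\le\tfrac12.\tag{8}$$

Then every $S\in\mathcal F(r,k)$ has a decomposition into members of $\mathcal F(r,k)$ with $J_r\le0$ whose cost is at most

$$\theta I(S)+\psi\bigl(J_r(S)_+\bigr).$$

## IV. The Common Information Explained by One Model

Taking $\theta=0$ in (8) leads to the function

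$$\Psi(t)=\begin{cases}\sqrt t,&0\le t\le\frac14,\\[2pt] \frac12+\frac12\log\bigl(\frac12+2t\bigr),&t\ge\frac14.\end{cases}$$

**Theorem 8.** Let $P$ be any distribution, and let $Q$ be any softmax model with features $f,g$ in $\mathbb R^k$, where $k\ge1$. Put $J=\sum_i\operatorname{cov}_P(f_i(X),g_i(Y))$. Then

$$C\bigl(P;D(P\|Q)\bigr)\le k\,\Psi(J_+/k)\le\sqrt{kJ_+}.\tag{9}$$

*Proof.* By Fact 2 we may assume that $P$ is positive. With $r=P/Q$ we have $P\in\mathcal F(r,k)$ and $J_r(P)=J$. Also,

$$\frac1{\Psi'(t)}=\min_{0<z\le1/2}\Bigl(z+\frac tz\Bigr)\ge2\sqrt t.$$

Hence $\Psi(t)\le\sqrt t$, and Proposition 7 applies with $\theta=0$ and $\psi(J)=k\Psi(J/k)$. Lemma 5 bounds the residual. ∎

Inequality (9) involves three quantities that [1] relates locally: feature correlation, softmax loss, and common information. When $Q=P$, its left side is $C(P)$, and

$$J=D(P\|P_XP_Y)+D(P_XP_Y\|P)$$

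is the sum of the mutual and lautum informations [16].

For a comparison with (5), take two Bernoulli($p$) variables with log odds ratio $-p^{-3/2}$. As $p\to0$, the bound (5) diverges however the features are scaled, while (9) is $O(p^{1/4})$.

The square root in (9) is reminiscent of Lovett's bound on communication in terms of rank [17]. In our setting it cannot be improved. Let $C^*(k,J)$ be the supremum of $C(P)$ over all finite alphabets and all softmax models $P$ of dimension at most $k$ whose mutual and lautum informations sum to at most $J$.

**Proposition 9.** For all $k\ge1$ and $J>0$,

$$k\operatorname{arsinh}\sqrt{J/k}\ \le\ C^*(k,J)\ \le\ k\Psi(J/k)\ \le\ \frac2{\sqrt3}\,k\operatorname{arsinh}\sqrt{J/k}.$$

In particular, $C^*(k,J)/\sqrt{kJ}\to1$ as $J/k\to0$.

The proof is in Appendix C. The leftmost quantity is the common information of an isotropic Gaussian pair, so no softmax model with the same $k$ and $J$ exceeds the Gaussian value by as much as 16%. The limit $J/k\to0$ includes the case of fixed, strong dependence and growing dimension.

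## V. A Nonlocal Nuclear Norm Law

Theorem 8 charges every feature equally. To recover the dependence on the whole spectrum seen in (3), we use a sequence of models of doubling dimension, and let each one remove the dependence that its predecessor left. This is possible because Proposition 7 does not require the model to be correct. It gives our main result, which is proved in Appendix D-A.

**Theorem 10.** Let $P$ be any distribution, and let $Q_0,\dots,Q_m$ be softmax models, with $Q_j$ of dimension less than $2^j$. Suppose that $\gamma_0\ge\dots\ge\gamma_m$ and $B_0,\dots,B_{m-1}\ge1$ satisfy

$$D(P\|Q_j)\le\gamma_j\quad(j\le m),\qquad Q_{j+1}\ge e^{-B_j}Q_j\quad(j<m).\tag{10}$$

Then

$$C(P;\gamma_m)\le8\sum_{j=0}^{m-1}\sqrt{2^j\,\gamma_j\,\log(eB_j)}.\tag{11}$$

For an infinite sequence of such models, (1) holds.

### A. Relation to the Nuclear Norm

Fix the marginals and let $\epsilon=\sum_i\sigma_i\to0$. Choose $m$ with $2^m\ge\min\{|\mathcal X|,|\mathcal Y|\}$, and take $Q_m=P$ and

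$$Q_j\propto P_XP_Y\exp\Bigl\{\sum_{i<2^j}\sigma_if_i^*g_i^*\Bigr\},\qquad j<m.$$

Then (10) holds with $B_j=1$, $\gamma_m=0$, and $\gamma_j=\frac12\sum_{i\ge2^j}\sigma_i^2+o(\epsilon^2)$ for $j<m$. We also have

$$\sum_i\sigma_i\le\sum_{j\ge0}\Bigl(2^j\sum_{i\ge2^j}\sigma_i^2\Bigr)^{1/2}\le7\sum_i\sigma_i.$$

This is a dyadic form of Stechkin's inequality [19]. The lower bound is the Cauchy–Schwarz inequality on dyadic blocks. The upper bound follows from $(\sum_{i\ge2^j}\sigma_i^2)^{1/2}\le\sum_{l\ge j}2^{l/2}\sigma_{2^l}$. Thus, under weak dependence, the right side of (11) is the nuclear norm up to absolute constant factors.

### B. Which Loss Curves Force Bounded Common Information

For bounded $B_j$, the series in (11) is the right one. The following converse is proved in Appendix D-B.

**Proposition 11.** Let $1\ge\gamma_0\ge\dots\ge\gamma_m\ge0$ and $B\ge1$. Then there are a distribution $P$ and models as in Theorem 10, with $Q_m=P$ and all $B_j=B$, such that

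$$C(P)\ge\frac1{14}\sum_{j=0}^{m-1}\min\Bigl\{B,\sqrt{2^j\gamma_j}\Bigr\}.$$

Combining Theorem 10 with Proposition 11, the latter applied to $\min\{\gamma_j,1\}$, gives a characterization.

**Corollary 12.** Fix $B\ge1$ and a nonincreasing sequence $\gamma_j\ge0$. Consider all distributions, on all finite alphabets, that admit an infinite sequence of models as in Theorem 10 with $B_j=B$. Their common information is uniformly bounded if and only if

$$\sum_{j\ge0}\sqrt{2^j\gamma_j}<\infty.$$

For example, a loss of order $k^{-\alpha}$ with $k$ features forces bounded common information exactly when $\alpha>1$. In that case the bound survives even if the logit increments grow like $\exp(k^\beta)$ with $\beta<\alpha-1$.

*Example 1.* The logarithm in (11) cannot be omitted. Let $P(x,y)\propto e^{-(x-y)^2}$ on $\{1,\dots,n\}^2$, let $Q_0$ be uniform, and let $Q_1=P$. We may take $\gamma_0=2\log n$, $\gamma_1=0$, and $B_0=n^2$. Then (11) gives $C(P)=O(\log n)$. This is the correct order, because $C(P)\ge I(P)=\log n-O(1)$.

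## VI. The Exact Local Law

It is natural to ask for a matching lower bound for each distribution. Even locally, the nuclear norm does not provide one. As noted in [1], the restriction behind (3) excludes latent variables with increasingly rare values. Rare auxiliary variables are known to outperform local ones in strong data processing inequalities [20], and we now show that they do so here.

Fix positive marginals $p$ and $q$, and let $\Delta$ be an array with zero row and column sums. Define

$$N(\Delta)=\inf\sum_w m_w\bigl[D(\mu_w\|p)+D(\nu_w\|q)\bigr].\tag{12}$$

The infimum is over finite families of weights $m_w\ge0$ and distributions $\mu_w,\nu_w$ such that

$$\Delta=\sum_w m_w\,(\mu_w-p)\otimes(\nu_w-q).\tag{13}$$

The weights need not sum to one. As in (2), write $\Delta=\sum_i\sigma_i\,(pf_i^*)\otimes(qg_i^*)$.

**Theorem 13.** We have

$$\lim_{t\downarrow0}\frac{C(p\otimes q+t\Delta)}t=N(\Delta)=\max_\Lambda\,\langle\Lambda,\Delta\rangle,\tag{14}$$

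where the maximum is over arrays $\Lambda$ such that, for all distributions $\mu$ and $\nu$,

$$\bigl\langle\Lambda,(\mu-p)\otimes(\nu-q)\bigr\rangle\le D(\mu\|p)+D(\nu\|q).\tag{15}$$

Moreover, $N(\Delta)\le\sum_i\sigma_i$. This inequality is strict whenever $\mathbb E_p[(f_i^*)^3]+\mathbb E_q[(g_i^*)^3]\ne0$ for some $i$ with $\sigma_i>0$.

The proof is in Appendix E. Thus (3) can be tight only if the skewnesses of the two features cancel in every mode.

*Example 2.* Let $p=q$ be uniform on $n$ symbols, and let $\Delta(x,y)=\mathbb 1_{x=y}/n-1/n^2$. Then $\sum_i\sigma_i=n-1$. Taking $\mu_w=\nu_w$ to be the $n$ point masses, with $m_w=1/n$, gives $N(\Delta)\le2\log n$.

## VII. Concluding Remarks

The relation between softmax features and common information found in [1] has a counterpart for every joint distribution, once the singular values are replaced by the losses that determine them locally.

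Our global results are upper bounds. They are sharp over classes of distributions, but need not be tight for an individual one. We have not determined whether the isotropic Gaussian is exactly extremal in Proposition 9, nor the best dependence on the $B_j$ when $\gamma_0$ is bounded. Finally, although each step of the localization is a canonical correlation analysis, our proof gives no bound on the number of steps, and hence no efficient algorithm.

## Appendix A: Appendix for Section II

### Proof of Proposition 3

We use the following case of the Frankl–Rödl theorem [9, Theorem 1.4]. There is $\eta>0$ such that, if $8$ divides $n$ and $\mathcal A,\mathcal B$ are families of subsets of $\{1,\dots,n\}$ with $|x\cap y|\ne n/8$ for all $x\in\mathcal A$ and $y\in\mathcal B$, then $|\mathcal A||\mathcal B|\le(4-\eta)^n$.

On pairs of subsets, let

$$M(x,y)=\Bigl(\frac{|x\cap y|}n-\frac18\Bigr)^2,\qquad P=\frac M{4^nZ},$$

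where $Z\ge1/64$ is the average of $M$. Since $M\le1$, we have $H(P)\ge n\log4-\log64$. A product component of $P$ is supported on a rectangle that avoids the zeros of $M$, so its entropy is at most $n\log(4-\eta)$. Hence $C(P)\to\infty$. (This is the standard rectangle bound; see, e.g., [5].)

Identify sets with their indicator vectors. Then $M(x,y)$ is the inner product of $(x/\sqrt n,1/\sqrt8)^{\otimes2}$ and $(y/\sqrt n,-1/\sqrt8)^{\otimes2}$, each of which has norm at most $9/8$. The row averages of $M$ are

$$\bar M(x)=\Bigl(\frac{|x|}{2n}-\frac18\Bigr)^2+\frac{|x|}{4n^2}.$$

The matrix $P/\sqrt{P_XP_Y}$ has entries $2^{-n}M(x,y)/\sqrt{\bar M(x)\bar M(y)}$ and nuclear norm $1+\|\tilde{\mathbf B}\|_*$. The nuclear norm of a product is at most the product of the Frobenius norms, so

$$1+\|\tilde{\mathbf B}\|_*\le\Bigl(\frac98\Bigr)^2\,2^{-n}\sum_x\frac1{\bar M(x)}.$$

We have $\bar M(x)\ge1/256$ unless $n/8<|x|<3n/8$. That range contains a fraction at most $e^{-n/32}$ of the sets, and on it $\bar M(x)\ge1/(32n)$. The right side is therefore bounded in $n$. ∎

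## Appendix B: Appendices for Section III

### A. Proof of Lemma 6

We work on the support of $S$. Implied constants may depend on $S$ and $r$.

Let $f,g$ be the features of $S/r$. Apply the SVD to the bilinear form $\mathbb E_S[u(X)v(Y)]$ on the spans of their centered coordinates. This gives zero-mean orthonormal bases $(u_i)$ and $(v_l)$, each with at most $k$ elements, such that

$$\mathbb E_S[u_iv_l]=\rho_i\mathbb 1_{i=l},\qquad0\le\rho_i\le1.$$

Up to terms depending on only one variable, $\log(S/r)=\sum_{i,l}\lambda_{il}u_iv_l$ for some coefficients $\lambda_{il}$. Thus $J=\sum_i\rho_i\lambda_{ii}$, and after reordering,

$$\rho_1\lambda_{11}\ge J/k.\tag{16}$$

Write $\rho=\rho_1>0$ and $z=\rho/(1+\rho)$. Put $h=u_1(X)+v_1(Y)$, so that

$$\mathbb E_S[h]=0,\qquad\mathbb E_S[h^2]=2(1+\rho),\qquad\mathbb E_S[u_ih]=\mathbb E_S[v_ih]=(1+\rho)\mathbb 1_{i=1}.\tag{17}$$

With $\delta=c/(1+\rho)$ and $G$ an independent standard Gaussian variable, let $W=\sqrt\delta\,h+G$. The Gaussian channel bound $I(W;X,Y)\le\delta\,\mathbb E_S[h^2]/2$ gives (7a).

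The posterior is

$$S_w\propto S\exp\bigl\{\sqrt\delta\,wh-\delta h^2/2\bigr\}.$$

The only term in this exponent that involves both variables is $-\delta u_1v_1$. Hence $S_w\in\mathcal F(r,k)$, with $\lambda_{11}$ replaced by $\lambda_{11}-\delta$, and

$$J_r(S_w)=\sum_{i,l}\lambda_{il}\operatorname{cov}_{S_w}(u_i,v_l)-\delta\operatorname{cov}_{S_w}(u_1,v_1).\tag{18}$$

The map $\xi\mapsto Se^\xi/\mathbb E_S[e^\xi]$ has bounded second derivatives. Hence, uniformly in $w\in\mathbb R$ and $\delta\le1$,

$$S_w=S\bigl(1+\sqrt\delta\,wh\bigr)+O\bigl(\delta(1+w^2)\bigr).\tag{19}$$

Also, $\mathbb E[W^2]=1+O(\delta)$, and each moment of $W$ is bounded.

To obtain (7b), we use that $D(\mu\|S_X)$ differs from half the $\chi^2$-divergence by $O(\|\mu-S_X\|^3)$. Together with (19), this gives

$$I(W;X)=\frac\delta2\,\mathbb E\bigl[\mathbb E[h|X]^2\bigr]+o(\delta)\ge\frac\delta2(1+\rho)^2+o(\delta),$$

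where the inequality follows from (17) by projecting onto $u_1$. The same bound holds for $I(W;Y)$. Therefore

$$I(S)-\mathbb E[I(S_W)]=I(W;X)+I(W;Y)-I(W;X,Y)\ge\rho c+o(c),$$

and (7b) follows because $\rho\ge z$.

To obtain (7c), we combine the law of total covariance with (17) and (19), which yields

$$\mathbb E\bigl[\operatorname{cov}_{S_W}(u_i,v_l)\bigr]=\rho_i\mathbb 1_{i=l}-\delta(1+\rho)^2\,\mathbb 1_{i=l=1}+o(\delta).$$

Substituting into (18) and using (16),

$$\mathbb E[J_r(S_W)]=J-\delta\bigl[\rho+\lambda_{11}(1+\rho)^2\bigr]+o(\delta)\le J-\Bigl(z+\frac J{kz}\Bigr)c+o(c).$$

Finally, (18) is uniformly bounded. Since $J>0$, it follows from (19) that for small $\delta$ it can be negative only if $\sqrt\delta\,|W|$ exceeds a positive constant. This event has probability $o(\delta)$, so taking the positive part changes the expectation by $o(c)$. ∎

### B. Proof of Proposition 7

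Write $\mathcal F=\mathcal F(r,k)$. We express the optimal cost through a concave envelope, as is customary for common information [21], and then apply Lemma 6 at a distribution where the claimed bound fails by the most.

First, we show that $\{S\in\mathcal F\colon J_r(S)\le t\}$ is compact for every $t$. With $U=S_XS_Y$,

$$J_r(S)=D(S\|U)+D(U\|S)-\sum_{x,y}(S-U)\log r.$$

The right side is lower semicontinuous on the whole simplex, and it is finite exactly when $S$ has rectangular support.

Suppose that $S_n\in\mathcal F$, $J_r(S_n)\le t$, and $S_n\to S$. Then the support of $S$ is a rectangle, and $S_n$ is positive on it for large $n$. Fix $(x_0,y_0)$ in this rectangle. A positive function $A$ on the rectangle has dimension at most $k$ exactly when the matrix

$$\log\frac{A(x,y)A(x_0,y_0)}{A(x,y_0)A(x_0,y)}$$

has rank at most $k$. This condition passes from $S_n/r$ to $S/r$. Hence $S\in\mathcal F$ and $J_r(S)\le t$, as required.

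Next, let $\mathcal T=\{S\in\mathcal F\colon J_r(S)\le0\}$. This set is compact and contains the point masses. For any distribution $S$, let $\hat H(S)$ be the largest value of $\sum_wp_wH(S_w)$ over decompositions of $S$ into members of $\mathcal T$. The maximum exists because $\{(S',H(S'))\colon S'\in\mathcal T\}$ has a compact convex hull.

The function $\hat H$ is concave and nonnegative. It is also lower semicontinuous. Indeed, if $S_n\to S$, then $S_n\ge(1-\eta_n)S$ entrywise for some $\eta_n\to0$, whence $\hat H(S_n)\ge(1-\eta_n)\hat H(S)$. The optimal cost $V=H-\hat H$ is therefore bounded and upper semicontinuous, and it vanishes on $\mathcal T$.

Put $\Phi(S)=\theta I(S)+\psi(J_r(S)_+)$. We must show that $V\le\Phi$ on $\mathcal F$. Suppose not. Then for some $\eta>0$, the function $V-(1+\eta)\Phi$ takes a positive value on $\mathcal F$. This function is upper semicontinuous. Since $\psi$ is unbounded, it is negative outside one of the compact sets above. It therefore attains a positive maximum at some $S\in\mathcal F$. As $V(S)>0$, we have $J=J_r(S)>0$.

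Apply Lemma 6 at $S$. Since $\mathbb E[S_W]=S$, Jensen's inequality for $\hat H$ and (7a) give

$$V(S)-\mathbb E[V(S_W)]\le H(S)-\mathbb E[H(S_W)]\le c.$$

On the other hand, concavity of $\psi$, together with (7b), (7c), and (8), gives

$$\Phi(S)-\mathbb E[\Phi(S_W)]\ge\Bigl[\theta z+\psi'(J)\Bigl(z+\frac J{kz}\Bigr)\Bigr]c-o(c)\ge c-o(c).$$

Because $S$ is a maximizer and $S_W\in\mathcal F$, the first difference is at least $1+\eta$ times the second. Thus $c\ge(1+\eta)c-o(c)$, which is false for small $c$. ∎

## Appendix C: Appendix for Section IV

### Proof of Proposition 9

The middle inequality is Theorem 8 with $Q=P$.

For the last inequality we compare derivatives. The ratio of $\Psi'(t)$ to the derivative of $\operatorname{arsinh}\sqrt t$ is $\sqrt{1+t}$ for $t\le1/4$, and $4\sqrt{t(1+t)}/(1+4t)$ for $t\ge1/4$. Both are at most $2/\sqrt3$, the latter because $(1+4t)^2-12t(1+t)=(1-2t)^2$.

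For the first inequality we discretize the usual Gaussian converse; see, e.g., [18]. Fix $\rho\in(0,1)$ with $k\rho^2/(1-\rho^2)<J$. Take the density of $k$ independent standard Gaussian pairs with correlation $\rho$, restrict it to the grid $(n^{-1}\mathbb Z\cap[-n,n])^{2k}$, and normalize. The result $P_n$ is a softmax model with $f(x)=x$ and $g(y)=\rho y/(1-\rho^2)$. Its total feature covariance tends to $k\rho^2/(1-\rho^2)$, and so is less than $J$ for large $n$.

Let $W$ make $X$ and $Y$ independent under $P_n$. Add to each coordinate independent noise, uniform on a centered interval of length $1/n$, to obtain $(\tilde X,\tilde Y)$. With $h$ now denoting differential entropy,

$$I(W;X,Y)=h(\tilde X,\tilde Y)-h(\tilde X|W)-h(\tilde Y|W).$$

By convergence of Riemann sums,

$$h(\tilde X,\tilde Y)\to k\log\bigl(2\pi e\sqrt{1-\rho^2}\bigr),\qquad\mathbb E\|\tilde X-\tilde Y\|^2\to2k(1-\rho).$$

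By conditional independence, the expected conditional variances of the $2k$ coordinates sum to at most $\mathbb E\|\tilde X-\tilde Y\|^2$. The Gaussian maximum entropy bound and Jensen's inequality then give, uniformly in $W$,

$$h(\tilde X|W)+h(\tilde Y|W)\le k\log\bigl(2\pi e(1-\rho)\bigr)+o(1).$$

Hence

$$\liminf_nC(P_n)\ge k\operatorname{artanh}\rho=k\operatorname{arsinh}\frac\rho{\sqrt{1-\rho^2}}.$$

Letting $k\rho^2/(1-\rho^2)$ increase to $J$ completes the proof. ∎

## Appendix D: Appendices for Section V

### A. Proof of Theorem 10

We may perturb $P$, increase the $\gamma_j$ slightly, and pass to the limit using Fact 2. We therefore assume that $P$ and the $\gamma_j$ are positive.

Put $r_j=P/Q_j$. We construct successively finer decompositions of $P$ such that each component $S$ at stage $j$ satisfies

$$S\in\mathcal F(r_j,3\cdot2^j),\qquad J_{r_j}(S)\le0.\tag{20}$$

By Lemma 5, the residual at stage $j$ is then at most $\gamma_j$. At stage $0$ we use the trivial decomposition. It satisfies (20) because $P/r_0=Q_0$ is a product distribution.

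Suppose that stage $j<m$ is given. Write $B=B_j$, $\gamma=\gamma_j$, $k=6\cdot2^j$, and

$$d=\log(Q_{j+1}/Q_j)\ge-B.$$

For each component $S$, the function $S/r_{j+1}=(S/r_j)\,Q_{j+1}/Q_j$ has dimension at most $k$. Thus $S\in\mathcal F(r_{j+1},k)$. With $U=S_XS_Y$, it follows from (6) and (20) that

$$J_{r_{j+1}}(S)\le\mathbb E_S[d]-\mathbb E_U[d].\tag{21}$$

We first bound the average positive part of (21). Apply the variational inequality $\mathbb E_S[\log\phi]\le D(S\|U)+\mathbb E_U[\phi]-1$ to $\phi=1+d/(2B)\ge1/2$. This gives

$$J_{r_{j+1}}(S)_+\le2B\,I(S)+\mathbb E_S[\omega(d)],\qquad\omega(d)=d-2B\log\Bigl(1+\frac d{2B}\Bigr)\ge0.\tag{22}$$

We have $\log(1+t)\ge t-t^2$ for $t\ge-1/2$, and $\log(1+t)\ge0$ for $t\ge0$. Since $B\ge1$, these imply

$$\omega(d)\le\min\{d^2/2,\ |d|\}.$$

Let $\kappa(s)=s+e^{-s}-1$, so that $\mathbb E_P[\kappa(\log r_i)]=D(P\|Q_i)$. Taylor's theorem gives $\kappa(s)\ge s^2/3$ for $|s|\le1$, and convexity then gives $\kappa(s)\ge|s|/3$ for $|s|\ge1$.

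Now $d=\log r_j-\log r_{j+1}$, so $|d|\le2s$ with $s=\max\{|\log r_j|,|\log r_{j+1}|\}$. Consequently,

$$\omega(d)\le2\min\{s^2,s\}\le6\bigl[\kappa(\log r_j)+\kappa(\log r_{j+1})\bigr],$$

and hence $\mathbb E_P[\omega(d)]\le12\gamma$. Averaging (22) over the components, we obtain

$$\sum_wp_w\,J_{r_{j+1}}(S_w)_+\le2B\gamma+12\gamma\le14B\gamma.\tag{23}$$

Next we choose the potential. With $\ell=\log(eB)\ge1$, let

$$\theta=\sqrt{k\ell/\gamma},\qquad\psi(J)=\frac k\theta\log\bigl(1+2\theta\sqrt{J/k}\bigr).$$

Writing $t=J/k$, we have $\psi'(J)=1/(\sqrt t+2\theta t)$. We verify (8) in two cases:

- If $2\theta t\le\sqrt t$, then $\psi'(J)\ge1/(2\sqrt t)$, and (8) follows from $z+t/z\ge2\sqrt t$.
- Otherwise $\psi'(J)\ge1/(4\theta t)$, and (8) follows from $\theta z+1/(4\theta z)\ge1$.

Apply Proposition 7, with $r=r_{j+1}$, to each component. The new components satisfy (20) at stage $j+1$. By the residual bound at stage $j$, (23), and Jensen's inequality, the added cost is at most

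$$\theta\gamma+\psi(14B\gamma)=\sqrt{k\gamma\ell}\,\Bigl[1+\frac{\log(1+2\sqrt{14B\ell})}\ell\Bigr].$$

Since $\log(1+2\sqrt{14})<2.14$, $\log B=\ell-1$, and $\log\ell\le\ell-1$, the bracket is at most $3.14$. As $3.14\sqrt6<8$, the added cost is at most $8\sqrt{2^j\gamma_j\log(eB_j)}$. Summing over $j<m$ proves (11).

For an infinite sequence, there is nothing to prove unless the series converges. In that case $\gamma_m\to0$, and (1) follows from (11) and Fact 2. ∎

### B. Proof of Proposition 11

Put $\tilde\gamma_j=\min\{\gamma_j,B^22^{-j}\}$ for $j<m$, and $\tilde\gamma_m=0$. For $j<m$, define

$$\rho_j=\tfrac12\sqrt{2^{-j}(\tilde\gamma_j-\tilde\gamma_{j+1})}.$$

Then $\rho_j\le1/2$ and $2^j\rho_j\le B/2$.

Let $n=2^m-1$ and $\mathcal X=\mathcal Y=\{\pm1\}^n$. Divide the coordinates into blocks $\mathcal I_l$ of size $2^l$, for $0\le l<m$, and set

$$Q_j(x,y)=4^{-n}\prod_{l<j}\prod_{i\in\mathcal I_l}(1+\rho_lx_iy_i),\qquad P=Q_m.$$

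Since $\log(1+\rho_lx_iy_i)$ is affine in $x_iy_i$, the model $Q_j$ has dimension at most $2^j-1$. Moreover,

$$\frac{Q_{j+1}}{Q_j}\ge(1-\rho_j)^{2^j}\ge e^{-B},\qquad D(P\|Q_j)\le\sum_{l\ge j}2^l\rho_l^2=\frac{\tilde\gamma_j}4,$$

so (10) holds.

By Hoeffding's lemma, the mean of any distribution $\mu$ on $\{\pm1\}^n$ has squared norm at most $2D(\mu\|P_X)$. Hence, if $W$ makes $X$ and $Y$ independent,

$$\sum_l2^l\rho_l=\mathbb E\bigl[\mathbb E[X|W]^{\mathrm T}\mathbb E[Y|W]\bigr]\le I(W;X)+I(W;Y)=I(W;X,Y)+I(P).$$

Since $I(P)\le\sum_l2^l\rho_l^2$, we obtain $C(P)\ge\frac12\sum_l2^l\rho_l$. The claim now follows from

$$\sum_j\sqrt{2^j\tilde\gamma_j}\le2\sum_j2^{j/2}\sum_{l\ge j}2^{l/2}\rho_l\le7\sum_l2^l\rho_l.\qquad∎$$

## Appendix E: Appendix for Section VI

### Proof of Theorem 13

We begin with the comparison to the nuclear norm. For small $s\ne0$, the $i$th mode of $\Delta$ is a term of (13) with

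$$\mu=p(1+sf_i^*),\qquad\nu=q(1+sg_i^*),\qquad m=\sigma_i/s^2.$$

Its contribution to (12) is

$$\sigma_i\Bigl[1-\frac s6\bigl(\mathbb E_p[(f_i^*)^3]+\mathbb E_q[(g_i^*)^3]\bigr)+O(s^2)\Bigr].$$

Letting $s\to0$ in every mode shows that $N(\Delta)\le\sum_i\sigma_i$. If the coefficient of $s$ is nonzero in some mode, then a fixed small $s$ of suitable sign in that mode makes the inequality strict.

Thus $N$ is finite, positively homogeneous, and subadditive on the space of arrays with zero row and column sums. It is therefore the maximum of the linear functionals that it dominates. By (12), these are exactly the functionals that satisfy (15). This proves the second equality in (14).

For the first equality, let $P_t=p\otimes q+t\Delta$. Its marginals are $p$ and $q$, and $I(P_t)=O(t^2)$. Any decomposition $P_t=\sum_wp_w\,\mu_w\otimes\nu_w$ gives a representation (13) of $t\Delta$ with $m_w=p_w$. The value of this representation in (12) is

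$$I(W;X)+I(W;Y)=I(W;X,Y)+I(P_t).$$

Hence $C(P_t)\ge tN(\Delta)-O(t^2)$.

Conversely, fix a representation (13) of $\Delta$, with value $v$ in (12). Put

$$M=\sum_wm_w,\qquad\alpha=\sum_wm_w(\mu_w-p),\qquad\beta=\sum_wm_w(\nu_w-q).$$

With $s=2t/(1-tM)$, direct expansion shows that

$$P_t=\sum_wtm_w\,\mu_w\otimes\nu_w+\frac{1-tM}2\,(p-s\alpha)\otimes q+\frac{1-tM}2\,p\otimes(q-s\beta).$$

For small $t$, this is a decomposition into product distributions. Its cost is at most $I(W;X)+I(W;Y)$. This sum equals $tv+O(t^2)$, because the last two components have divergence $O(t^2)$ from $p\otimes q$. Dividing by $t$, letting $t\downarrow0$, and then letting $v\downarrow N(\Delta)$ completes the proof. ∎
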